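\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}^s}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bV}{\mathbb{V}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
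\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\Scc}{Scc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}

\title{Complete and Optimal Adjustment for Micro Causal Effects\\ in Summary Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary causal graph (SCG) records which time series influence which others, but not at which lags. For the effect of $X_{t-\gamma}$ on $Y_t$ without hidden confounding, Belciug, Ferreira and Assaad gave a sound but incomplete criterion for adjustment sets in the time window $[t-\gamma-\gamma_{max},t]$. They proposed a quasi-optimal set and left the existence of a better one open. We give a sound and complete criterion, which for large classes of sets requires a single separation test. We then settle the optimality question. When the effect is non-trivial and identifiable by adjustment, one explicit set minimizes the asymptotic variance over all valid sets in the window, simultaneously in all compatible models. There is exactly one exception: $\gamma=1$, the series $X$ and $Y$ form a feedback loop, and some parent of $Y$ is not a parent of $X$. In that case no optimal set exists. These results hold for least squares and for non-parametric estimation from independent trajectories. The quasi-optimal set can lose an arbitrarily large factor against ours. Finally, the window is sharp: if it starts one step earlier, an optimal set may cease to exist.
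\end{abstract}

\section{Introduction}

Covariate adjustment is the usual way of estimating a causal effect from observational data. It raises two questions: which sets of covariates remove the bias, and which of them gives the most precise estimate. Both have complete answers when the causal directed acyclic graph (DAG) is known and fully observed. The adjustment criterion describes all valid sets \citep{Shpitser,Perkovic,Zander}. One of them, the O-set, has the smallest asymptotic variance in every compatible distribution \citep{Henckel,Rotnitzky,Witte}. With hidden variables an optimal set may fail to exist \citep{Smucler,Runge}, and \citet{Kim} recently characterized its existence for a known DAG.

In longitudinal studies the DAG is rarely known. Experts can often say that one series influences another without being able to say at which lags. This knowledge is expressed by a summary causal graph (SCG), which has one node per series and may contain cycles. An adjustment set must then be valid in all DAGs compatible with the SCG. These DAGs can disagree on which variables are mediators, so the O-set of one may be invalid in another, and the results for a single DAG do not apply.

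\citet{Assaad} gave conditions under which the effect of $X_{t-\gamma}$ on $Y_t$, called a micro causal effect, is identifiable by adjustment from an SCG. \citet{Yvernes} obtained necessary and sufficient conditions. These works decide whether some valid set exists. \citet{Belciug} turned to the choice of the set. Their main theorem states that every set satisfying their SCG-back-door criterion is valid, and they show by example that the converse fails. They also construct a quasi-optimal set, designed to be optimal in at least one compatible DAG. They regard optimality in every compatible distribution as the right goal, and leave open whether their set can be improved.

In this paper we strengthen both parts of their work. First, we give a criterion that accepts a set if and only if it is valid (Theorem~\ref{thm:criterion}). Second, we determine exactly when their time window contains a set that is optimal in every compatible distribution, and we give the smallest such set in closed form (Theorem~\ref{thm:optimal} and Corollary~\ref{cor:iff}). The comparison is with all valid sets in the window, including those missed by the SCG-back-door criterion. Both results rest on a rerouting argument. A connection that uses incompatible instantaneous edges inside a feedback loop can, under conditions that we specify, be replaced by one that lies in a single compatible DAG.

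Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:criterion} presents the complete criterion and Section~\ref{sec:optimal} the optimal set. Section~\ref{sec:discussion} shows that the window cannot be enlarged and discusses limitations, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries and problem setup}
\label{sec:prelim}

We work in the setting of \citet{Belciug}. An SCG $\Gs$ is a finite directed graph, possibly with cycles and self-loops, whose nodes are time series. The \emph{micro nodes} are the variables $V_s$, where $V$ is a series and $t_0\le s\le t_{max}$. They form the set $\bV$, and lowercase letters such as $u,v,w$ denote micro nodes. For a set $\bS$ of series, $\bS_s=\{V_s\mid V\in\bS\}$ is its \emph{slice} at time $s$, and $[\bS]_r^s=\bS_r\cup\dots\cup\bS_s$.

We shift time so that the treatment occurs at time $0$, and write
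\[
x=X_0,\qquad y=Y_\gamma,\qquad L=\gamma_{max}\ge 1,
\]
where $X\ne Y$, $t_0\le -L$ and $0\le\gamma\le t_{max}$.

\begin{definition}[Compatible FT-DAG]
Choose for each edge $U\to V$ of $\Gs$ a non-empty set of lags in $\{0,\dots,L\}$, and draw $U_{s-l}\to V_s$ for every chosen lag $l$ and every time $s$ at which both nodes exist. If the resulting graph is acyclic, it is a \emph{compatible full-time DAG (FT-DAG)}. Edges of lag $0$ are called \emph{instantaneous}.
\end{definition}

A \emph{compatible model} is a structural causal model on a compatible FT-DAG that satisfies the following two assumptions.

\begin{assumption}[No hidden confounding]
Each micro node has its own noise variable, and these are independent.
\end{assumption}

\begin{assumption}[Causal stationarity]
\label{ass:stat}
The mechanism and the noise law of $V_s$ do not depend on $s$. Inputs dated before $t_0$ are replaced by constants.
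\end{assumption}

State spaces are unrestricted. Faithfulness is not assumed, so a mechanism may ignore an input. A set $\bZ\subseteq\bV\setminus\{x,y\}$ is \emph{valid} if
\begin{equation}
\label{eq:adjust}
\Pr(y\in\cdot\mid \mathrm{do}(x=a))=\E\big[\Pr(y\in\cdot\mid x=a,\bZ)\big]
\end{equation}
holds in every compatible model with a positive density. It is \emph{windowed} if all its nodes have times in $[-L,\gamma]$. The SCG-back-door criterion accepts only windowed sets.

\textbf{Graph concepts.} We write $\Pa$, $\An$, $\De$ and $\Scc$ for parents, ancestors, descendants and strongly connected components. Each node is its own ancestor and descendant. Let $\HH$ be a directed graph on $\bV$, possibly cyclic. The \emph{family} of a node consists of the node and its parents. The \emph{moral graph} joins any two members of a family by an undirected edge. For disjoint sets, $\bZ$ \emph{separates} $\bT$ from $\bT'$ in $\HH$, written $\bT\perp\bT'\mid\bZ$, if $\bZ$ meets every path between them in the moral graph of the subgraph induced by $\An(\bT\cup\bT'\cup\bZ,\HH)$. Deleting edges preserves separation. In a DAG, separation is equivalent to d-separation, that is, to the absence of a path that is open given $\bZ$ \citep{Lauritzen}.

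Let $\bK(\HH)$ be the set of nodes other than $x$ that lie on a directed walk from $x$ to $y$ visiting $x$ only once. Other nodes, including $y$, may be repeated. Put
\[
\bD(\HH)=\De(\bK(\HH),\HH),\qquad
\bO(\HH)=\Pa(\bK(\HH),\HH)\setminus(\bK(\HH)\cup\{x\}),
\]
and let $\HH^\circ$ be $\HH$ without the edges from $x$ into $\bK(\HH)$. In a DAG, $\bK(\HH)$ is the set of causal nodes and $\bO(\HH)$ is the O-set. We say that $\bZ$ \emph{passes in} $\HH$ if
\[
\text{(T1)}\quad \bZ\cap\bD(\HH)=\emptyset,
\qquad\text{and}\qquad
\text{(T2)}\quad x\perp y\mid\bZ\ \text{ in }\HH^\circ .
\]

\begin{fact}[\citealp{Shpitser,Perkovic,Zander}]
\label{fact:adjust}
For a DAG $\G$ the following are equivalent: (i) Equation~\eqref{eq:adjust} holds in every structural causal model on $\G$ with independent noises and a positive density; (ii) $\bZ\cap\bD(\G)=\emptyset$ and every path from $x$ to $y$ that is open given $\bZ$ is directed towards $y$; (iii) $\bZ$ passes in $\G$.
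\end{fact}

\textbf{Asymptotic variance.} We consider independent trajectories, as in a cohort, and two standard criteria. In a linear model with non-degenerate noises, the least squares estimator based on a valid set $\bZ$ has asymptotic variance
\begin{equation}
\label{eq:ols}
\sigma^2(\bZ)=\sigma^2_{y\cdot x\bZ}\big/\sigma^2_{x\cdot\bZ},
\end{equation}
the ratio of the residual variances of the regressions of $y$ on $(x,\bZ)$ and of $x$ on $\bZ$. For a finite-valued treatment, non-parametric estimation of the mean contrast between two values $a,a'$ has asymptotic variance
\begin{equation}
\label{eq:np}
\sigma^2(\bZ)=\sum_{e\in\{a,a'\}}\E\left[\frac{\Var(y\mid x=e,\bZ)}{\Pr(x=e\mid\bZ)}\right]
+\Var\big(\E[y\mid x=a,\bZ]-\E[y\mid x=a',\bZ]\big).
\end{equation}
Unless stated otherwise, each result on $\sigma^2$ holds for each of the two criteria, over the models in which that criterion is defined and finite.

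\begin{fact}[{\citealp[Theorem~1]{Henckel}; \citealp[Lemmas~4 and~5]{Rotnitzky}}]
\label{fact:var}
Let $\bZ$ and $\bZ'$ pass in a DAG $\G$. If $x\perp\bZ'\setminus\bZ\mid\bZ$ and $y\perp\bZ\setminus\bZ'\mid\bZ'\cup\{x\}$ in $\G$, then $\sigma^2(\bZ')\le\sigma^2(\bZ)$ in every model on $\G$.
\end{fact}

A member of a class of valid sets is \emph{optimal} in that class if it minimizes $\sigma^2$ over the class in every compatible model.

\textbf{Identifiability.} Throughout, we assume that $X\in\An(Y,\Gs)$ and that one of the following holds:
\begin{enumerate}[label=\textbf{\Alph*}]
\item $\Scc(X,\Gs)=\{X\}$;
\item $\gamma=0$, $\Scc(X,\Gs)\ne\{X\}$ and $\An(Y,\Gs\setminus\{X\})\cap\Scc(X,\Gs)=\emptyset$;
\item $\gamma=1$, $\Scc(X,\Gs)=\{X,Y\}$ and $Y$ has no self-loop.
\end{enumerate}
These are the conditions for identifiability by adjustment in \citet[Theorem~1]{Belciug}.\footnote{We use Condition~C in the form given in the footnote to that theorem. The form in its main text would also allow $W\rightleftarrows X\rightleftarrows Y$, which the conditions of \citet{Assaad} exclude.} We address two problems.

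\begin{problem}
Characterize all valid sets.
\end{problem}

\begin{problem}
Decide from the SCG whether the class of windowed valid sets has an optimal member, and construct one when it does.
\end{problem}

\section{A complete criterion for adjustment sets in SCGs}
\label{sec:criterion}

We begin by superimposing all compatible FT-DAGs. Related devices are the densest candidate graphs of \citet{Assaad} and the unfolded graph used for cluster DAGs by \citet{YvernesCluster}.

\begin{definition}[Unrolled graph and refinements]
The \emph{unrolled graph} $\UU$ has an edge $U_r\to V_s$ between distinct micro nodes whenever $U\to V$ is in $\Gs$ and $0\le s-r\le L$. We write $\bK=\bK(\UU)$.

A \emph{feedback component} is a strongly connected component of $\Gs$ with at least two series. To \emph{order} it is to choose a linear order on its series and to delete, at all times, the instantaneous edges inside it that go against this order. A \emph{refinement} is a graph obtained from $\UU$ by ordering some feedback components, possibly none. Under Condition~C we require $\{X,Y\}$ to be among them.
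\end{definition}

Ordering all feedback components gives a compatible FT-DAG, which we call \emph{densest}. Every compatible FT-DAG is contained in a densest one, obtained from a topological order of its instantaneous edges. The number of densest FT-DAGs can be exponential. On the other hand, testing only in $\UU$ can reject a valid set, because a path in $\UU$ may combine edges that never occur together. The following notions identify a collection of components that it suffices to order.

\begin{definition}[Splitting and regular sets]
A set $\bZ$ \emph{splits} a feedback component $\bS$ if some slice $\bS_s$ has a node in $\bZ$ and a node outside $\bZ$. A feedback component is \emph{mediating} if it has a micro node in $\bK$. The set $\bZ$ is \emph{regular} if, for every mediating component $\bS$ that it splits, it contains no node of $\bS$ dated before $-L$.
\end{definition}

All windowed sets are regular. So are the sets $\mathbb{A}^1$ and $\mathbb{A}^2$ that \citet{Belciug} take from \citet{Assaad}, since they split no component. If there is no mediating component, every set is regular.

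\begin{definition}[SCG-adjustment criterion]
The \emph{critical components} of $\bZ$ are
\begin{enumerate}
\item the non-mediating feedback components that $\bZ$ splits;
\item if $\bZ$ is not regular, also the mediating components that it splits;
\item under Condition~C, also $\{X,Y\}$.
\end{enumerate}
The set $\bZ$ satisfies the \emph{SCG-adjustment criterion} if it passes in every refinement in which exactly its critical components are ordered.
\end{definition}

\begin{theorem}
\label{thm:criterion}
A set $\bZ\subseteq\bV\setminus\{x,y\}$ is valid if and only if it satisfies the SCG-adjustment criterion.
\end{theorem}

This replaces the sufficient condition of \citet[Theorem~2]{Belciug} by a necessary and sufficient one, under the same hypotheses. It applies to sets outside the window and to sets containing possible descendants of the treatment. Completeness holds within the stationary model: each rejected set is biased in some model whose mechanisms are time-invariant.

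Each test is a reachability computation, linear in the size of $\UU$. The number of tests is at most $\prod|\bS|!$, with the product over the critical components only. Under Condition~A or~B, one test in $\UU$ therefore decides the validity of
\begin{itemize}
\item any set, when the only cycles of $\Gs$ are self-loops;
\item any set that takes whole slices of feedback components;
\item any windowed set, when all feedback components are mediating, however large they are.
\end{itemize}
The first case covers the valid set in Figure~5 of \citet{Belciug} that their criterion misses.

\section{Finding the optimal adjustment set in SCGs}
\label{sec:optimal}

If $\bK=\emptyset$, then $x$ has no effect on $y$ in any compatible model and there is nothing to estimate. From now on we assume $\bK\ne\emptyset$. Our candidate applies the construction of \citet{Henckel} to the unrolled graph, with walks in place of paths.

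\begin{definition}[O-set of an SCG]
The \emph{O-set of the SCG} is $\bO=\bO(\UU)=\Pa(\bK,\UU)\setminus(\bK\cup\{x\})$.
\end{definition}

This set can be read from $\Gs$ without building $\UU$. Let $\ell(U,V)$ be the supremum of the lengths of the directed walks from $U$ to $V$ in $\Gs$. It is $-\infty$ if there is no such walk, and $+\infty$ if one of them meets a cycle or a self-loop.

\begin{proposition}
\label{prop:form}
We have
\[
\bK=\begin{cases}
\{V_s\mid 0\le s\le L\,\ell(X,V),\ \ 0\le\gamma-s\le L\,\ell(V,Y)\}\setminus\{x\}&\text{under Condition A},\\[2pt]
\{V_0\mid V\in\De(X,\Gs)\cap\An(Y,\Gs\setminus\{X\})\}&\text{under Condition B},\\[2pt]
\{Y_0,X_1,Y_1\}&\text{under Condition C},
\end{cases}
\]
and
\[
\bO=\Big(\bigcup_{V_s\in\bK}[\Pa(V,\Gs)]_{s-L}^{s}\Big)\setminus(\bK\cup\{x\}).
\]
A description of both sets by time intervals can be computed with a number of arithmetic operations linear in the size of $\Gs$.
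\end{proposition}

We call the query \emph{exceptional} if Condition~C holds and $\Pa(Y,\Gs)\not\subseteq\Pa(X,\Gs)$. Here $X$ is its own parent exactly when it has a self-loop.

\begin{theorem}
\label{thm:optimal}
The set $\bO$ is valid and windowed. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If the query is not exceptional, then $\sigma^2(\bO)\le\sigma^2(\bZ)$ for every regular valid set $\bZ$ in every compatible model. If it is exceptional, the inequality holds for every valid $\bZ$ in every compatible model without the instantaneous edges $Y_s\to X_s$.
\item There is a compatible model in which $\sigma^2(\bO)<\sigma^2(\bZ)$ for every valid set $\bZ$ that does not contain $\bO$.
\item If the query is exceptional, there are a windowed valid set $\bZ^*$ and a compatible model in which $\sigma^2(\bZ^*)<\sigma^2(\bZ)$ for every valid set $\bZ$ that contains $\bO$.
\end{enumerate}
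\end{theorem}

\begin{corollary}
\label{cor:iff}
The class of windowed valid sets has an optimal member if and only if the query is not exceptional. In that case $\bO$ is optimal and is contained in every optimal set. The same statements hold for the class of regular valid sets.
\end{corollary}

Thus an optimal set always exists under Conditions~A and~B, even when the O-set of each compatible FT-DAG is invalid in another one. The exceptional case also occurs in practice. The sleep and stress example in Figure~1 of \citet{Belciug} has the edges $X\rightleftarrows Y$ and $X\leftarrow W\to Y$. For $\gamma=1$ it has no optimal set, since $X$ is a parent of $Y$ but not of itself. The variable $X_{-L}$ improves precision when $Y_0$ is a mediator, but acts as an instrument when $Y_0$ causes $X_0$. Adding a self-loop on $X$ makes $X_{-L}$ a possible confounder, and an optimal set then exists.

The gain over the quasi-optimal set $\bQ$ of \citet{Belciug} is unbounded, and $\bQ$ can be either too large or too small.

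\begin{proposition}
\label{prop:gap}
Let $L=1$. In each of the following cases, the ratio $\sigma^2(\bQ)/\sigma^2(\bO)$ of least squares variances is unbounded over compatible linear Gaussian models.
\begin{enumerate}[label=(\alph*)]
\item The SCG has the edges $W\to X\to Y$ and $W\to Y$, and $\gamma=1$. Here $\bO=\{W_0,W_1,X_1\}$ and $\bQ=\bO\cup\{W_{-1},X_{-1}\}$.
\item The SCG is $X\to Y\rightleftarrows M\leftarrow W$, and $\gamma=0$. Here $\bQ=\{X_{-1},M_{-1}\}$ and $\bO=\bQ\cup\{Y_{-1},W_{-1},W_0\}$.
\end{enumerate}
\end{proposition}

In (a), the set $\bQ$ contains $W_{-1}$, which is too early to act directly on the outcome. In (b), one cannot adjust for $M_0$, since it may be a child of the outcome. The set $\bO$ recovers part of its predictive value by adjusting for its parents.

\section{Discussion}
\label{sec:discussion}

\citet{Belciug} argue that no efficiency can be gained from covariates dated before the window. When there is no mediating component, Theorem~\ref{thm:optimal} proves this, since all sets are then regular. In general it is false, and one additional time step is enough to destroy optimality.

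\begin{proposition}
\label{prop:sharp}
Let $L\ge1$, $\gamma=0$ and $t_0\le-L-1$. Consider the SCG with the edges
\[
W\to R\to X\to Y,\qquad W\to M,\qquad M\rightleftarrows Y,
\]
which satisfies Condition~A. The set $\bZ^\dagger=(\bO\setminus\{Y_{-1}\})\cup\{X_{-L-1},M_{-L-1}\}$ is valid, and in some compatible model it has smaller variance than every windowed valid set. No class of valid sets that contains $\bO$ and $\bZ^\dagger$ has an optimal member. Moreover, $\bZ^\dagger$ does not pass in $\UU$.
\end{proposition}

Hence the bound $-L$ in the definition of a regular set cannot be lowered, either in Theorem~\ref{thm:criterion} or in Theorem~\ref{thm:optimal}.

Our results have three limitations. First, the criterion may need many tests for a set that splits large non-mediating components, and we claim no polynomial bound for arbitrary sets. This does not affect the construction of $\bO$ or the decision whether it is optimal. Second, the variance comparisons concern independent trajectories. Overlapping windows of a single trajectory give serially correlated estimating equations, to which Fact~\ref{fact:var} does not apply. Third, we rely on the absence of hidden confounding and on a known maximal lag.

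\section{Conclusion}
\label{sec:conclusion}

We characterized all valid adjustment sets for a micro causal effect that is identifiable by adjustment in an SCG. Within the usual time window, a set that is optimal in every compatible model exists in all but one explicitly described case, and it can be read directly from the SCG. Natural next questions are the choice of a set in the exceptional case, where it must depend on the distribution, and the extension to several treatments and to hidden confounding.

\appendix
\section{Appendix}

\subsection{Properties of refinements}

We use two observations throughout. Ordering a component deletes only edges that lie inside one of its slices. If a component is not ordered, any two nodes of one of its slices are descendants of each other. A refinement $\HH$ is called \emph{full} if $\bK(\HH)=\bK$ and $\bO(\HH)=\bO(\UU)$.

\begin{lemma}
\label{lem:basic}
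\begin{enumerate}[label=(\alph*)]
\item For every refinement $\HH$, $x\notin\bD(\HH)$. Hence no edge from $x$ into $\bK(\HH)$ lies inside a slice of an unordered component.
\item For every $\HH\subseteq\UU$, the set $\bO(\HH)$ is disjoint from $\De(x,\HH)$, and hence from $\bD(\HH)$.
\item Under Condition~A or~B, each mediating component $\bS$ satisfies $\bS_0\subseteq\bK$. A refinement that orders no mediating component is full.
\item Under Condition~C, $\bK=\{Y_0,X_1,Y_1\}$. A refinement with $X$ before $Y$ is full. A refinement $\HH$ with $Y$ before $X$ has $\bK(\HH)=\{y\}$ and $\bO(\HH)\subseteq\bO(\UU)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under Condition~B, each node of $\bK$ has the form $V_0$ with $V\in\An(Y,\Gs\setminus\{X\})$, so $V\notin\Scc(X,\Gs)$. Thus, under~A or~B, the series $X$ belongs to no mediating component.

(a) Suppose that $x$ is a descendant of $k\in\bK(\HH)$. Then $x$ and $k\neq x$ lie on a closed directed walk, which must be instantaneous. So $\Scc(X,\Gs)$ is a mediating component and is not ordered. The first property is impossible under~A and~B, and the second under~C.

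(b) Suppose that $w\in\bO(\HH)$ is a descendant of $x$. Follow a directed path from $x$ to $w$, an edge into $\bK(\HH)$, and a directed walk to $y$ avoiding $x$. This shows $w\in\bK(\HH)$, a contradiction.

(c) Let $V_s\in\bK$ with $V\in\bS$, so that $s\ge0$. As $\bS\subseteq\De(X,\Gs)$, every node of $\bS_0$ is reached from $x$ by an instantaneous path. It reaches $V_s$ by a walk inside $\bS$, which avoids $x$. Hence $\bS_0\subseteq\bK$. The sets $\bK$ and $\bO(\UU)$ are determined by the edges with head in $\bK$, and ordering a non-mediating component deletes no such edge.

(d) A directed walk from $x$ to $y$ stays in the series $X,Y$ and at the times $0,1$. With $X$ before $Y$, the path $X_0\to Y_0\to X_1\to Y_1$ is present. The only deleted edge with head in $\bK$ is then $Y_1\to X_1$, whose tail is in $\bK$. With $Y$ before $X$, neither $X_1$ nor $Y_0$ is a parent of $y$, the latter because $Y$ has no self-loop. The claims follow.
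\end{proof}

\begin{lemma}
\label{lem:order}
Let $\HH$ be a refinement and $\bT\subseteq\bV$. The components not ordered in $\HH$ can be ordered so that the resulting densest FT-DAG $\G$ satisfies $\An(\bT,\G)=\An(\bT,\HH)$, and each slice of these components induces a connected subgraph of $\G$, ignoring directions. The same statement holds with descendants in place of ancestors.
\end{lemma}

\begin{proof}
It suffices to order one component $\bS$ at a time. For a root $R\in\bS$, order $\bS$ by decreasing directed distance to $R$, breaking ties arbitrarily. Each node of $\bS_r$ keeps an instantaneous directed path to $R_r$, so the slices are connected. Since $R$ has a child $V$ in $\bS$, there is also a directed path $R_r\to V_{r+1}\to\dots\to R_{r+1}$. Consequently, for each $s$, all nodes of $[\bS]_{t_0}^s$ are ancestors of $R_s$ after the ordering.

If no micro node of $\bS$ is an ancestor of $\bT$, choose any root. Otherwise let $s$ be the latest time of such a node, and take a directed path from it to $\bT$. By the choice of $s$, the last node of this path that belongs to $\bS$ has time $s$. Call it $R_s$, and choose $R$ as the root. The part of the path after $R_s$ survives, so all nodes of $[\bS]_{t_0}^s$ are still ancestors of $\bT$. Any other directed path to $\bT$ either avoids $\bS$ and survives, or survives up to its first node in $\bS$, which lies in $[\bS]_{t_0}^s$. The set of ancestors is therefore unchanged. For descendants, reverse the edges and the direction of time.
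\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}

The counterexamples supplied by Fact~\ref{fact:adjust} need not satisfy Assumption~\ref{ass:stat}. We first show that they can be made stationary.

\begin{lemma}
\label{lem:stationary}
A set is valid if and only if it passes in every compatible FT-DAG.
\end{lemma}

\begin{proof}
Sufficiency follows from Fact~\ref{fact:adjust}. Conversely, suppose that $\bZ$ does not pass in a compatible $\G$. By Fact~\ref{fact:adjust}, Equation~\eqref{eq:adjust} fails in some model $\mathcal M$ on $\G$ with a positive density. Let $f_{V,r}$ and $\mu_{V,r}$ be the mechanism and the noise law of $V_r$ in $\mathcal M$.

We run all time shifts of $\mathcal M$ in parallel. Let $V_s$ be a vector with one coordinate $V_s^{(r)}$ for each $r\in[t_0,t_{max}]$, and set
\[
V_s^{(r)}=f_{V,r}\Big(\big(U_{s-l}^{(r-l)}\big)_{U_{r-l}\in\Pa(V_r,\G)},\ \varepsilon_{V,s}^{(r)}\Big),
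\]
with independent noises $\varepsilon_{V,s}^{(r)}\sim\mu_{V,r}$ and with constants for inputs dated before $t_0$. This mechanism does not depend on $s$ and uses only parents of $V_s$ in $\G$. The model is thus compatible, and its density is positive.

Group the coordinates by the value of $s-r$. The groups are independent subsystems, also after an intervention on $x$, and the group $s=r$ is a copy of $\mathcal M$. For events concerning $Y_\gamma^{(\gamma)}$, each side of \eqref{eq:adjust} therefore equals the corresponding side in $\mathcal M$. So \eqref{eq:adjust} fails.
\end{proof}

\begin{lemma}
\label{lem:forbidden}
A valid set is disjoint from $\bD(\HH)$ for every refinement $\HH$.
\end{lemma}

\begin{proof}
Let $z$ be a descendant in $\HH$ of $k\in\bK(\HH)$. Let $c$ be the second node of a walk witnessing $k\in\bK(\HH)$. Then $c\in\bK(\HH)$ and $y,z\in\De(c,\HH)$. Lemma~\ref{lem:order} gives a densest $\G\subseteq\HH$ with $y,z\in\De(c,\G)$. The edge $x\to c$ survives by Lemma~\ref{lem:basic}(a). Hence $c\in\bK(\G)$ and $z\in\bD(\G)$. By Lemma~\ref{lem:stationary}, no valid set contains $z$.
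\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\emph{Soundness.} Let $\bZ$ satisfy the criterion and let $\G$ be compatible. Then $\G\subseteq\HH$ for a refinement $\HH$ in which $\bZ$ passes, and $\bD(\G)\subseteq\bD(\HH)$ is disjoint from $\bZ$.

Suppose that $\G$ has a path from $x$ to $y$ that is open given $\bZ$ and not directed towards $y$. It cannot begin with an edge $x\to k$ with $k\in\bK(\HH)$, since its first collider would then lie in $\bD(\HH)$ and have no descendant in $\bZ$. So it is a path of the DAG $\G\cap\HH^\circ$. It is still open there, because directed paths to $\bZ$ avoid $\bK(\HH)$. This contradicts (T2), as deleting edges preserves separation. By Fact~\ref{fact:adjust}, $\bZ$ is valid.

\emph{Completeness.} Let $\bZ$ be valid, and let $\HH$ be a refinement that orders exactly its critical components. Lemma~\ref{lem:forbidden} gives (T1). To prove (T2), put $\bT=\bZ\cup\{x,y\}$ and $\bB=\An(\bT,\HH)$, and let $\G$ be given by Lemma~\ref{lem:order}. Since $x\in\bT$, deleting edges out of $x$ does not change the ancestors of $\bT$. Thus $\bB$ is also the set of ancestors of $\bT$ in $\HH^\circ$ and in $\G^\circ$.

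Let $\NN^+$ and $\NN$ be the moral graphs of the subgraphs induced by $\bB$ in $\HH^\circ$ and in $\G\cap\HH^\circ$ respectively, with the nodes of $\bZ$ then removed. We have $\G\cap\HH^\circ\subseteq\G^\circ$, and $\bZ$ passes in $\G$ by Lemma~\ref{lem:stationary}. So $x$ and $y$ are not connected in $\NN$. It now suffices to show that \emph{the two ends of each edge of $\NN^+$ are connected in $\NN$}.

Consider an edge of $\NN^+$ that is not in $\NN$. Its ends $p,u\notin\bZ$ belong to the family in $\HH^\circ$ of some $b\in\bB$, and we can name them so that $p\to b$ was deleted in passing from $\HH$ to $\G$. Hence $p,b\in\bS_s$ for a component $\bS$ not ordered in $\HH$. All nodes of $[\bS]_{t_0}^s$ are ancestors of $b$ in $\HH$, so they lie in $\bB$. By Lemmas~\ref{lem:order} and~\ref{lem:basic}(a),
\begin{equation}
\label{eq:slice}
\text{each slice $\bS_r$ with $r\le s$ and $\bS_r\cap\bZ=\emptyset$ is connected in $\NN$.}
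\end{equation}

\emph{Case 1: $\bS_s\cap\bZ=\emptyset$.} Either $u\in\bS_s$, or the edge $u\to b$ was not deleted. In both cases \eqref{eq:slice} connects $u$ to $p$.

\emph{Case 2: $\bS_s\cap\bZ\ne\emptyset$.} Since $p\notin\bZ$, the set $\bZ$ splits $\bS$. As $\bS$ is not critical, $\bS$ is mediating and $\bZ$ is regular. Condition~A or~B holds, because under~C the only mediating component is critical. No mediating component is ordered in $\HH$, so Lemma~\ref{lem:basic}(c) gives $\bS_0\subseteq\bK(\HH)$. All later slices of $\bS$ then lie in $\bD(\HH)$. Hence $s\le-1$ by (T1), and $s\ge-L$ by regularity. Write $u=U_r$, where $r\le s$. The series of $p$ and of $u$ each have a child in $\bS$.
\begin{itemize}
\item Suppose $r\ge-L$. Then $p$ and $u$ each have an edge into $\bS_0$ with lag in $\{1,\dots,L\}$. Each node of $\bS_0\subseteq\bK(\HH)\subseteq\bB$ has a directed path to $\bT$ in $\G$. This path stays in $\bD(\HH)$, so it avoids $\bZ\cup\{x\}$ and ends at $y$. Thus $p$ and $u$ are both connected to $y$ in $\NN$.
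\item Suppose $r<-L$. By regularity, $[\bS]_{t_0}^{-L-1}$ is disjoint from $\bZ$. This set is connected in $\NN$, by \eqref{eq:slice} and the edges of lag one between its slices. It contains $u$ if $U\in\bS$, and it contains an instantaneous child of $u$ otherwise. It also contains a parent of $p$ dated $-L-1$, since the lag $s+L+1$ lies in $\{1,\dots,L\}$. Thus $p$ and $u$ are connected in $\NN$.
\end{itemize}
Therefore $x$ and $y$ are not connected in $\NN^+$, which is (T2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:form}}

\begin{proof}
We first show that $V_s\in\De(U_r,\UU)$ if and only if $0\le s-r\le L\,\ell(U,V)$. Necessity holds because every lag lies in $\{0,\dots,L\}$. If $\ell(U,V)$ is finite, a longest walk has no self-loop, and each of its edges can take any of these lags. If $\ell(U,V)=+\infty$, take a walk without self-loops that visits a series lying on a cycle or a self-loop. Give its edges lag $0$, and insert $s-r$ turns of the cycle or self-loop, each of total lag one.

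Under Condition~A no directed walk returns to $x$, so $\bK=(\De(x,\UU)\cap\An(y,\UU))\setminus\{x\}$, which gives the first formula. Under Condition~B the relevant walks stay at time $0$, which gives the second. The third is Lemma~\ref{lem:basic}(d). The formula for $\bO$ restates its definition.

The values $\ell(X,\cdot)$ and $\ell(\cdot,Y)$ are found by two longest-path computations on the DAG of strongly connected components, assigning $+\infty$ once a cyclic component is met. Each series then contributes one time interval to $\bK\cup\{x\}$, and each edge of $\Gs$ one interval to the union defining $\bO$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

We establish the two separations required by Fact~\ref{fact:var}, starting with the one for the outcome. The next lemma adapts the usual argument for the O-set of a DAG.

\begin{lemma}
\label{lem:shape}
Let $\HH$ be a refinement with $\bK(\HH)\ne\emptyset$, let $\G\subseteq\HH$ be a DAG, and let $\bW$ be disjoint from $\bD(\HH)$.
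\begin{enumerate}[label=(\alph*)]
\item Let a path in $\G$ from $v\notin\bD(\HH)$ to $y$ be open given $\bW$. Then it stays outside $\bD(\HH)$ up to a node $w\in\bO(\HH)\cup\{x\}$, and is directed from $w$ to $y$ through $\bK(\HH)$.
\item If $x\notin\bW$ and $\bO(\HH)\subseteq\bW'\subseteq\bW$, then $\bW$ passes in $\G$, and $y\perp\bW\setminus\bW'\mid\bW'\cup\{x\}$ in $\G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\bD(\HH)$ contains $y$, is closed under taking children, and misses $\bW$. So it contains no collider of the path. The path first enters it by an edge $w\to k$, and must remain directed from there on. The nodes after $w$ are descendants of $x$ in $\HH$, and they reach $y$ without visiting $x$ by Lemma~\ref{lem:basic}(a). They therefore lie in $\bK(\HH)$, and $w\in\bO(\HH)\cup\{x\}$.

(b) Apply (a) with $v=x$. If $w\ne x$, then $w$ is a non-collider in $\bW$, which is impossible. So every open path from $x$ to $y$ is directed towards $y$. Since $\bD(\G)\subseteq\bD(\HH)$, Fact~\ref{fact:adjust} shows that $\bW$ passes. Next apply (a) with $v\in\bW\setminus\bW'$ and the conditioning set $\bW'\cup\{x\}$. The node $w$ would be a non-collider in that set, so no open path exists.
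\end{proof}

\begin{lemma}
\label{lem:outcome}
The set $\bO$ is valid. If $\bZ$ is valid, then so is $\bZ\cup\bO$, and $y\perp\bZ\setminus\bO\mid\bO\cup\{x\}$ in every compatible FT-DAG.
\end{lemma}

\begin{proof}
Let $\G$ be compatible. Take $\HH=\UU$ under Condition~A or~B, and any refinement containing $\G$ under~C. By Lemma~\ref{lem:basic}, $\bK(\HH)\ne\emptyset$ and $\bO(\HH)\subseteq\bO$, and $\bO$ misses $\De(x,\UU)\supseteq\bD(\HH)$. A valid $\bZ$ also misses $\bD(\HH)$, by Lemma~\ref{lem:forbidden}. Apply Lemma~\ref{lem:shape}(b) with $\bW'=\bO$, and with $\bW=\bO$ or $\bW=\bZ\cup\bO$.
\end{proof}

\begin{lemma}
\label{lem:treatment}
Let $\bZ$ be valid and $\G$ compatible. Then $x\perp\bO\setminus\bZ\mid\bZ$ in $\G$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item Condition~A or~B holds and $\bZ$ is regular;
\item Condition~C holds and $\G$ has no edge $Y_s\to X_s$;
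\item Condition~C holds, $\Pa(Y,\Gs)\subseteq\Pa(X,\Gs)$ and $\bZ$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) and (b). In both cases $\G$ is contained in a full refinement $\HH$ in which $\bZ$ passes. In (a), order only the critical components, and use Theorem~\ref{thm:criterion} and Lemma~\ref{lem:basic}(c). In (b), take a densest FT-DAG with $X$ before $Y$, and use Lemmas~\ref{lem:stationary} and~\ref{lem:basic}(d).

Suppose that some $w\in\bO\setminus\bZ$ is not separated from $x$ in $\G$. Then a path avoiding $\bZ$ joins $x$ to $w$ in the moral graph of the subgraph of $\G$ induced by $\An(\bZ\cup\{x,w\},\G)$. This subgraph misses $\bD(\HH)$, so it is contained in $\HH^\circ$. Since $\HH$ is full, $\HH^\circ$ has a directed path from $w$ to $y$ through $\bK$, which avoids $\bZ$. In particular, $w$ is an ancestor of $y$ in $\HH^\circ$. Joining the two paths contradicts (T2).

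(c) By (b), and since deleting edges preserves separation, we may assume that $\G$ is densest with $Y$ before $X$. Let $\G'$ be the densest FT-DAG with $X$ before $Y$ and the same orders elsewhere. The separation holds in $\G'$ by (b). Note that $X$ has a self-loop, because $X\in\Pa(Y,\Gs)$.

Let $\bB=\An(\bZ\cup\bO\cup\{x\},\G')$. This set misses $\bD(\G')$, which contains all $Y_s$ with $s\ge0$ and all $X_s$ with $s\ge1$. It contains all earlier nodes of these two series, as they are ancestors of $x$. By the hypothesis on parents, $\Pa(Y_0,\G)\subseteq\Pa(x,\G')$. Hence $\An(\bZ\cup\bO\cup\{x\},\G)=\bB\cup\{Y_0\}$. Let $\NN$ and $\NN'$ be the moral graphs of $\G$ on $\bB\cup\{Y_0\}$ and of $\G'$ on $\bB$, with $\bZ$ removed. We show that nodes of $\bB$ that are connected in $\NN$ are connected in $\NN'$.

Every child of $Y_0$ in $\G$ other than $x$ lies in $\bD(\G')$, hence outside $\bB$. So all neighbours of $Y_0$ in $\NN$ belong to the family of $x$ in $\G'$, and they are pairwise adjacent in $\NN'$. We may therefore discard $Y_0$ and the edges arising from its family.

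Any remaining edge of $\NN$ that is absent from $\NN'$ joins some $Y_s$ with $s\le-1$ to a member $u$ of the family of $X_s$ in $\G'$. If $X_s\notin\bZ$, these two nodes are connected through $X_s$. Otherwise $\bZ$ splits $\{X,Y\}$, so it contains no node of these series dated before $-L$. In particular $s\ge-L$. Write $u=U_r$, where $U\in\Pa(X,\Gs)$ and $r\le s$. If $r\ge-L$, then $u$ and $Y_s$ are both parents of $x$. If $r<-L$, then $u$ is equal or adjacent to $X_r$ in $\G'$, and the path
\[
X_r\to X_{r+1}\to\dots\to X_{-L-1}\to Y_s
\]
avoids $\bZ$. In each case $u$ and $Y_s$ are connected in $\NN'$. The separation thus carries over from $\G'$ to $\G$.
\end{proof}

For the strict inequalities we use the following \emph{test models}. Fix a densest FT-DAG and a shift-invariant set of its edges, called \emph{active}. Given its parents, each node has mean equal to $\delta$ times the sum of its active parents. Here $\delta>0$ is smaller than the reciprocal of the largest in-degree, and inputs dated before $t_0$ equal $1$. For criterion \eqref{eq:ols}, each node is its mean plus a standard Gaussian noise. For criterion \eqref{eq:np}, each node takes the values $\pm1$. Both versions are compatible models with a positive density.

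Suppose that in a test model $\Var(y\mid x,\bZ)$ is a constant $c$, and $\E[y\mid x,\bZ]$ is a constant multiple of $x$ plus a function of $\bZ$. Then \eqref{eq:ols} and \eqref{eq:np} become
\begin{equation}
\label{eq:instrument}
\sigma^2(\bZ)=\kappa\,c\,\E\big[1/\Var(x\mid\bZ)\big],
\end{equation}
with $\kappa=1$ in the Gaussian version and $\kappa=4$ in the binary version.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The set $\bO$ is valid by Lemma~\ref{lem:outcome}. It is windowed because the nodes of $\bK$ have times in $[0,\gamma]$.

(i) Combine Lemmas~\ref{lem:outcome} and~\ref{lem:treatment} with Fact~\ref{fact:var}.

(ii) Let $\HH$ be a full refinement, which exists by Lemma~\ref{lem:basic}. Let $\G$ be given by Lemma~\ref{lem:order} for $\bT=\{y\}$. Each node of $\bK$ has a directed path to $y$ in $\G$. This path avoids $x$, so it lies in $\bK$. Each $w\in\bO$ has an edge into $\bK$ in $\HH$. This edge survives in $\G$, since otherwise it would lie in a slice of an unordered component and $w$ would belong to $\bD(\HH)$. Therefore
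\begin{equation}
\label{eq:reach}
\text{each $w\in\bO$ has a directed path to $y$ in $\G$ whose other nodes lie in $\bK$.}
\end{equation}

Let $\bZ$ be valid with $\bO\not\subseteq\bZ$, and put $\bZ^+=\bZ\cup\bO$. An open path in $\G$ from $x$ to $w\in\bO\setminus\bZ$ given $\bZ$ would consist of ancestors of $\bZ\cup\{x,w\}$, and so would avoid $\bD(\HH)$. By \eqref{eq:reach} it would extend to an open path to $y$. This path would not be directed towards $y$, since $w$ is not a descendant of $x$, contradicting validity. Hence $x\perp\bO\setminus\bZ\mid\bZ$ in $\G$.

Take the test model on $\G$ with all edges active. No node outside $\bD(\HH)$ is a descendant of a node of $\bK$, and $\Pa(\bK,\G)\subseteq\bK\cup\bO\cup\{x\}$. Induction over $\bK$ in topological order gives
\[
\E[y\mid\bV\setminus\bD(\HH)]=\beta x+h,\qquad h=\sum_{w\in\bO}\alpha_w w,
\]
where $\alpha_w$ is the sum of $\delta^{\mathrm{length}}$ over the paths in \eqref{eq:reach}. Thus $\alpha_w>0$, and $\E[y\mid x,\bZ^+]=\beta x+h$. Since $x$ is independent of $\bZ^+$ given $\bZ$, it has the same conditional law given $\bZ$ and given $\bZ^+$, and
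\begin{align*}
\E[y\mid x,\bZ]&=\beta x+\E[h\mid\bZ],\\
\Var(y\mid x=a,\bZ)&=\E[\Var(y\mid x=a,\bZ^+)\mid\bZ]+\Var(h\mid\bZ).
\end{align*}
Substituting in \eqref{eq:ols} or \eqref{eq:np} yields
\[
\sigma^2(\bZ)-\sigma^2(\bZ^+)=\kappa\,\E\left[\frac{\Var(h\mid\bZ)}{\Var(x\mid\bZ)}\right]>0.
\]
The inequality is strict because the density is positive and $\alpha_w>0$ for some $w\notin\bZ$. Finally, $\sigma^2(\bO)\le\sigma^2(\bZ^+)$ by Lemma~\ref{lem:outcome} and Fact~\ref{fact:var}.

(iii) Choose $W\in\Pa(Y,\Gs)\setminus\Pa(X,\Gs)$. It may equal $X$, but not $Y$. The node $w=W_{-L}$ is a parent of $Y_0$ in $\UU$, so $w\in\bO$. Let
\[
\bZ^*=\Pa(\{x,y\},\UU)\setminus(\bK\cup\{x\}).
\]
This set is windowed. It omits $w$, since $W\notin\Pa(X,\Gs)$ and the parents of $y$ have times at least $1-L$. It contains no descendant of $x$ in $\UU$. Indeed, the parents of $y$ that it contains lie in $\bO$, and the only parent of $x$ that descends from $x$ is $Y_0$. In an FT-DAG without the edge $Y_0\to x$, the set $\bZ^*$ contains all parents of $x$, so it satisfies the back-door criterion. In any other compatible FT-DAG it passes by Lemma~\ref{lem:shape}(b), applied to a refinement with $Y$ before $X$. Thus $\bZ^*$ is valid.

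Take a densest FT-DAG with $Y$ before $X$, and the test model whose active edges are $W_{s-L}\to Y_s$ and $Y_s\to X_s$. Let $\bZ$ be $\bZ^*$ or a valid superset of $\bO$. By Lemma~\ref{lem:forbidden}, applied with $X$ before $Y$, the set $\bZ$ has no node of $X$ or $Y$ at a non-negative time. So it has no descendant of $Y_0$ or of $y$ along active edges. The only active parent $W_{1-L}$ of $y$ lies in $\bZ\cup\{x\}$. Therefore \eqref{eq:instrument} holds, with the same $c>0$ for all these sets.

Given $\bZ\cup\{w\}$, the treatment is generated by $w\to Y_0\to x$. It has mean $\delta^2w$ and a constant variance $\tau>0$ that does not depend on $\bZ$. Hence
\[
\Var(x\mid\bZ)=\tau+\delta^4\Var(w\mid\bZ).
\]
This equals $\tau$ when $\bZ\supseteq\bO$, and exceeds $\tau$ when $\bZ=\bZ^*$. Equation~\eqref{eq:instrument} gives the claim.
\end{proof}

There are finitely many valid sets, and $\sigma^2$ is continuous in the coefficients of a test model. The strict inequalities therefore persist if the inactive edges receive small non-zero coefficients.

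\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Both classes contain $\bO$ and consist of regular valid sets. By Theorem~\ref{thm:optimal}(ii), any optimal member contains $\bO$. If the query is not exceptional, $\bO$ is optimal by (i). If it is exceptional, both classes contain $\bZ^*$, and no superset of $\bO$ is optimal by (iii). \citet{Kim} use a similar reduction to one candidate set for DAGs with hidden variables.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:gap} and~\ref{prop:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Proposition~\ref{prop:form} gives $\bO$. In both examples, the definition of \citet{Belciug} gives $\bQ$ as $[\Pa(Y,\Gs)]_{-1}^{\gamma}$ minus the possible descendants of $x$. All noises below are independent standard Gaussians.

(a) Let $W_s=\varepsilon^W_s$, $X_s=cW_{s-1}+\varepsilon^X_s$ and $Y_s=X_{s-1}+W_s+\varepsilon^Y_s$. The residual variance of $y$ is $1$ for both sets. That of $x$ is $1+c^2$ for $\bO$ and $1$ for $\bQ$. The ratio is $1+c^2$.

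(b) Let $W_s=\varepsilon^W_s$, $X_s=\varepsilon^X_s$, $M_s=cW_s+\frac12Y_{s-1}+\varepsilon^M_s$ and $Y_s=X_s+M_s+\varepsilon^Y_s$. The residual variance of $x$ is $1$ for both sets. That of $y$ is $2$ for $\bO$ and at least $2+c^2$ for $\bQ$. The ratio is at least $1+c^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $\bK=\{Y_0,M_0\}$, the set $\bD(\UU)$ consists of the nodes of $Y$ and $M$ at non-negative times, and
\[
\bO=[\{W\}]_{-L}^{0}\cup[\{X,Y,M\}]_{-L}^{-1}.
\]

\emph{Validity.} By Theorem~\ref{thm:criterion}, it suffices to check the two densest FT-DAGs. If $Y$ is before $M$, the only causal node is $y$. Its parents other than $x$ form $[\{X,M\}]_{-L}^{-1}\subseteq\bZ^\dagger$, so Lemma~\ref{lem:shape}(b) applies.

If $M$ is before $Y$, apply Lemma~\ref{lem:shape}(a) with $\HH=\UU$. An open path from $x$ to $y$ that is not directed towards $y$ must reach $\bO\setminus\bZ^\dagger=\{Y_{-1}\}$ while staying outside $\bD(\UU)$. All children of $Y_{-1}$ in this FT-DAG lie in $\bD(\UU)$, so the preceding node is a parent of $Y_{-1}$. These parents form $[\{X,M\}]_{-L-1}^{-1}\subseteq\bZ^\dagger$, so the path is blocked. Hence $\bZ^\dagger$ is valid.

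\emph{Variance.} Order $Y$ before $M$, and take the test model whose active edges form the disjoint paths
\[
X_{s+1}\leftarrow R_s\leftarrow W_{s-L}\to M_s\leftarrow Y_s.
\]
A valid set $\bZ$ omits $M_0$, so $y$ is independent of $(x,\bZ)$ and \eqref{eq:instrument} holds with $c=1$. Write $g(\bZ)=\E[1/\Var(x\mid\bZ)]$. For $\bZ\subseteq\bZ'$, Jensen's inequality and the law of total variance give
\[
g(\bZ')\ \ge\ \E\left[\frac{1}{\Var(x\mid\bZ)-\Var(\E[x\mid\bZ']\mid\bZ)}\right]\ \ge\ g(\bZ).
\]
The last inequality is strict unless $\E[x\mid\bZ']=\E[x\mid\bZ]$ almost surely.

The set $\bZ^\dagger$ meets the active path through $x$ only at $M_{-1}$, so $g(\bZ^\dagger)=g(\{M_{-1}\})$. In the Gaussian and binary versions respectively,
\[
\E[x\mid M_{-1},Y_{-1}]=\frac{\delta^3(M_{-1}-\delta Y_{-1})}{1+\delta^2}
\qquad\text{and}\qquad
\E[x\mid M_{-1},Y_{-1}]=\frac{\delta^3M_{-1}}{1+\delta M_{-1}Y_{-1}}.
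\]
Both expressions depend on $Y_{-1}$. Every valid $\bZ\supseteq\bO$ therefore satisfies $g(\bZ)\ge g(\{M_{-1},Y_{-1}\})>g(\bZ^\dagger)$, that is, $\sigma^2(\bZ)>\sigma^2(\bZ^\dagger)$. By Theorem~\ref{thm:optimal}(i), $\bZ^\dagger$ then has smaller variance than every windowed valid set in this model. By Theorem~\ref{thm:optimal}(ii), an optimal member of a class containing $\bO$ must be a superset of $\bO$. So no such member exists if the class also contains $\bZ^\dagger$.

\emph{Failure in $\UU$.} The nodes $W_{-L-1}$ and $Y_{-1}$ have the common child $M_{-1}$ in $\UU$. Hence $x,R_{-1},W_{-L-1},Y_{-1},M_0,y$ is a path avoiding $\bZ^\dagger$ in the moral graph used in (T2).
\end{proof}

\end{document}
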